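\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\m}{\mathbf m}
\newcommand{\rk}{\textup{rk}}
\newcommand{\Ch}{\textup{Ch}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{Limits of spectral analysis on the full transformation monoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Malandro extended Diaconis's spectral analysis of ranked data to finite inverse semigroups. He asked what the irreducible representations miss for the full transformation monoid $T_n$, and whether indecomposable representations should be used instead. We give sharp answers for the mean rank (image size) of a probability distribution on $T_n$, viewed in the usual way as an element of the monoid algebra. The largest difference between the mean ranks of two distributions with the same Fourier transform is $n-\frac32(6n^2)^{1/3}+O(n^{1/3})$. If the distributions must agree in every representation of Loewy length at most $L$, the largest difference is $(1-o(1))n$ for $L=o(\sqrt n)$, is $n\exp(-(2+o(1))L^2/n)$ when $L/\sqrt n\to\infty$ and $L=o(n)$, and is zero exactly when $2L+1\geq n$.
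\end{abstract}

\maketitle

\section{Introduction}

In spectral analysis one summarizes a dataset by letting it act in the representations of an algebraic object attached to the data. P.\ Diaconis \cite{Diaconis} developed this method for rankings, using the symmetric group $S_n$. M.\ Malandro \cite{Malandro} carried it over to the rook monoid and to finite inverse semigroups in general. The algebras involved are semisimple, so the Fourier transform of a dataset, which is the list of its images in the irreducible representations, retains the whole dataset.

This fails for the monoid $T_n$ of all self-maps of an $n$-element set. In \cite[Section 5]{Malandro}, Malandro asks what kinds of information are then lost, and whether one should turn to the indecomposable representations. One might hope that only fine detail is lost, or that indecomposable representations with a few layers recover the coarse features of the data. We show that both hopes are false, and we measure the failure for the most basic feature of a map, its rank. Let $\Delta_L(n)$ be the largest difference between the mean ranks of two probability distributions on $T_n$ which act identically in every representation of Loewy length at most $L$. The case $L=1$ is that of the Fourier transform, and trivially $\Delta_L(n)\leq n-1$.

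We have three main results. First, in Theorem \ref{ThmIrreducible} we prove that
\[
\Delta_1(n)=n-\tfrac32(6n^2)^{1/3}+O(n^{1/3}).
\]
Thus a dataset of nearly bijective maps can have exactly the same Fourier transform as a dataset of mean rank $O(n^{2/3})$. Second, in Theorem \ref{ThmProfiles} we show that for $L=o(\sqrt n)$ the loss extends to the whole histogram of fiber sizes. Given any two maps, there are two datasets which agree in all representations of Loewy length at most $L$ and whose typical members have asymptotically the histograms of the given maps. Third, in Theorem \ref{ThmRate} we find how quickly the mean rank is recovered beyond this threshold:
\[
\Delta_L(n)=n\exp\left(-(2+o(1))L^2/n\right)\qquad\text{if }L/\sqrt n\to\infty\text{ and }L/n\to0,
\]
and $\Delta_L(n)=0$ if and only if $2L+1\geq n$. As a consequence, determining the mean rank of every dataset up to an interval of length $\varepsilon n$, for fixed $0<\varepsilon<1$, requires indecomposable representations of dimension $n^{\Omega(\sqrt n)}$, and dimension $n^{O(\sqrt n)}$ suffices (Corollary \ref{CorDimension}).

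The representation theory of $T_n$ goes back to Hewitt and Zuckerman \cite{HZ}, and its irreducible representations are known explicitly from work of Putcha \cite{Putcha} and Steinberg \cite{Steinberg}. This work describes the semisimple quotient of the algebra, but we know of no earlier estimate for $\Delta_L(n)$. The closest quantitative results come from query complexity. Bun, Kothari, and Thaler \cite{BKT} proved, up to logarithmic factors, a square-root lower bound on the degree of a polynomial that tests the size of the image of a map. Square-root bounds for this and related problems have recently been obtained by moment matching \cite{BGY,KMSS}. Such results concern statistics of low order, built from a few values of a map at a time. They do not give lower bounds on $\Delta_L(n)$, because already the irreducible representations carry statistics of order $n$, such as the proportion of permutations in the dataset.

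We do borrow from that literature. Moment matching for support size is used in \cite{RRSS,WY}, interpolation nodes at the squares in \cite{Spalek}, and the correction of a product construction to respect a bound on total size in \cite{BKT}. The rate $\exp(-\Theta(D^2/n))$ for approximating the OR function in degree $D$ is in \cite{BCWZ}. Our reduction to maps with equal fibers is the argument by which Bollob\'as \cite{Bollobas} reduces linear inequalities between clique counts to Tur\'an graphs. The new algebraic ingredient is that the $L$th power of the radical corresponds to $2L$ matching moments (Theorems \ref{ThmExchange} and \ref{ThmVisible}).

Sections \ref{SecMaps} and \ref{SecReps} contain the definitions. In Section \ref{SecMain} we state the algebraic results, work through an example, and prove the main theorems. Section \ref{SecConclusion} lists some questions that remain. The algebraic results are proved in Appendix \ref{AppRadical}, and the facts we need about polynomials and moments in Appendix \ref{AppMoments}.

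\section{Self-maps and their fibers}
\label{SecMaps}

Throughout, $n\geq2$ and $L\geq1$ are integers, $[n]=\{1,\ldots,n\}$, and $(r)_k=r(r-1)\cdots(r-k+1)$. Maps act on the left. We write $\|\cdot\|$ for the $\ell^1$ norm, $\delta_t$ for the point mass at $t$, and $\psi^+,\psi^-$ for the positive and negative parts of a real function $\psi$. Implied constants are absolute unless we say otherwise.

\begin{defn}
Let $\sigma\in T_n$. Its {\em fiber sizes} are the numbers $m_j(\sigma)=|\sigma^{-1}(j)|$ for $j\in[n]$, and its {\em rank} $\rk(\sigma)$ is the size of its image. Its {\em profile} is the probability distribution
\[
\pi_\sigma(t)=\tfrac1n\,|\{j\in[n]:m_j(\sigma)=t\}|,\qquad t=0,1,2,\ldots.
\]
We call $\sigma$ {\em balanced} if its nonzero fiber sizes differ by at most $1$.
\end{defn}

Every profile has mean $1$, and $\rk(\sigma)=n(1-\pi_\sigma(0))$.

\begin{defn}
A {\em dataset} is a probability distribution on $T_n$, which we think of as a table of relative frequencies. For a list $\m$ of nonnegative integers, let $|\m|$ be its sum. If $|\m|=n$, then $U(\m)$ is the uniform distribution on the maps whose nonzero fiber sizes are, in some order, the nonzero entries of $\m$.
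\end{defn}

For $1\leq k\leq n$, let $e_k(\sigma)$ be the number of $k$-subsets of $[n]$ on which $\sigma$ is injective. This is the $k$th elementary symmetric function of the fiber sizes. If two fiber sizes $a,b$ vary with $a+b$ and all other sizes fixed, then
\begin{equation}
\label{EqSmoothing}
e_k=c_0+c_1ab,\qquad c_1\geq0,
\end{equation}
for constants $c_0$ and $c_1$.

\section{Representations and spectral analysis}
\label{SecReps}

We identify a function $f:T_n\to\C$ with the element $\sum_\sigma f(\sigma)\sigma$ of the algebra $\C T_n$. In the terminology of \cite{Malandro}, this is the semigroup basis association. For a statistic $\Phi:T_n\to\C$ we put $\ip{f,\Phi}=\sum_\sigma f(\sigma)\Phi(\sigma)$, so that the mean rank of a dataset $f$ is $\ip{f,\rk}$.

Representations are finite-dimensional unital left $\C T_n$-modules. Let $J$ be the Jacobson radical of $\C T_n$, which is the common kernel of the irreducible representations. The {\em Loewy length} of a module $V$ is the least $L$ with $J^LV=0$. It is the number of semisimple layers needed to build $V$.

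\begin{defn}
For datasets $f$ and $g$, write $f\equiv_Lg$ if $\rho(f)=\rho(g)$ for every representation $\rho$ of Loewy length at most $L$. Let
\[
\Delta_L(n)=\max\{\ip{f-g,\rk}: f,g\text{ datasets},\ f\equiv_Lg\}.
\]
\end{defn}

We get the same relation if we use only the indecomposable $\rho$. By considering the module $\C T_n/J^L$, we see that $f\equiv_Lg$ if and only if $f-g\in J^L$. In particular, $f\equiv_1g$ means that $f$ and $g$ have the same Fourier transform. Any rule, linear or not, for estimating $\ip{f,\rk}$ from these matrices $\rho(f)$ has worst-case error at least $\Delta_L(n)/2$. Reporting the midpoint of the possible values attains this bound.

The trivial representation is irreducible, so the coefficients of an element of $J$ sum to zero. Normalizing the positive and negative parts of $x$ therefore gives
\begin{equation}
\label{EqSigned}
\Delta_L(n)\geq\frac{2\,|\ip{x,\rk}|}{\|x\|}\qquad\text{for every nonzero real }x\in J^L.
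\end{equation}

\section{Full transformation monoid spectral analysis}
\label{SecMain}

\subsection{Preliminaries}

We use two facts about the powers of $J$, both proved in Appendix \ref{AppRadical}. The first describes changes to a dataset that representations of Loewy length $L$ cannot detect.

\begin{thm}
\label{ThmExchange}
Let $\m$ be a list of at most $n-2$ nonnegative integers, with $s=n-|\m|\geq0$. Suppose $\psi:\{0,\ldots,s\}\to\C$ satisfies $\sum_t\psi(t)t^k=0$ for $0\leq k\leq2L$. Then
\[
\sum_{t=0}^s\psi(t)\,U(\m,t,s-t)\in J^L.
\]
\end{thm}

The second describes statistics that these representations do determine.

\begin{thm}
\label{ThmVisible}
\textup{(i)} If $x\in J$, then $\ip{x,e_k}=0$ for $1\leq k\leq n$.

\textup{(ii)} Let $p$ be a polynomial of degree at most $2L+1$, and let $\Phi_p(\sigma)=\sum_{j=1}^np(m_j(\sigma))$. If $x\in J^L$, then $\ip{x,\Phi_p}=0$. Moreover, $\Phi_p$ is a linear combination of the matrix entries of a representation of dimension at most $(n+1)^{2L+1}$.
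\end{thm}

By (i), the Fourier transform of a dataset $f$ determines the {\em largest} rank occurring in $f$, since this is the largest $k$ with $\ip{f,e_k}>0$. The datasets of small mean rank that we construct must therefore contain rare maps of large rank.

\subsection{An example}

Take $n=4$, $L=1$, $\m$ empty, and $\psi=(1,-3,3,-1,0)$. Theorem \ref{ThmExchange} gives
\[
U(3,1)\equiv_1\tfrac34\,U(2,2)+\tfrac14\,U(4).
\]
Table \ref{TabExample} realizes the two sides as surveys with $48$ responses each. The surveys have no response in common, their mean ranks are $2$ and $7/4$, and their Fourier transforms are equal.

\begin{table}[ht]
\caption{Two surveys on $T_4$ with the same Fourier transform}
\label{TabExample}
\begin{tabular}{|c|c|c|c|}
\hline
Nonzero fiber sizes & Number of maps & First tally, per map & Second tally, per map\\
\hline
$3,1$ & 48 & 1 & 0\\
$2,2$ & 36 & 0 & 1\\
$4$ & 4 & 0 & 3\\
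\hline
\end{tabular}
\end{table}

\subsection{Spectral analysis with the irreducible representations}

Repeating the exchange in this example gives an asymptotically optimal construction.

\begin{thm}
\label{ThmIrreducible}
For $2\leq M\leq n$, the dataset $U(M,1,\ldots,1)$, whose maps all have rank $n-M+1$, has the same Fourier transform as a dataset of mean rank at most $3n^2/M^2$. Furthermore,
\[
n-\tfrac32(6n^2)^{1/3}\leq\Delta_1(n)\leq n-\tfrac32(6n^2)^{1/3}+O(n^{1/3}).
\]
\end{thm}

\begin{proof}
We first show that every $U(\m)$ has the same Fourier transform as a dataset of balanced maps. Suppose $\m=(\m',a,b)$ with $b\geq1$ and $a\geq b+2$. Put $s=a+b$, $\theta=ab/\lfloor s^2/4\rfloor\in(0,1)$, and $\nu_t=(\delta_t+\delta_{s-t})/2$. The function $\nu_b-\theta\nu_{\lfloor s/2\rfloor}-(1-\theta)\nu_0$ annihilates the polynomials $1$, $t$, and $t(s-t)$. By Theorem \ref{ThmExchange},
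\[
U(\m',a,b)\equiv_1\theta\,U(\m',\lceil s/2\rceil,\lfloor s/2\rfloor)+(1-\theta)\,U(\m',s,0).
\]
The first term on the right has the same rank as $U(\m)$ and a smaller sum of squared fiber sizes. The second has smaller rank. Repeated substitution therefore terminates, and leaves only balanced maps.

Next we compare the rank with two statistics that the Fourier transform determines, by Theorem \ref{ThmVisible}(i). Let $q_k=e_k/\binom nk$, and put
\[
\Phi=\sum_{k=1}^nkq_k,\qquad \Phi'=\sum_{k=1}^nkq_k\frac{(n)_k}{n^k}=\sum_{k=1}^nk\,\frac{k!\,e_k}{n^k}.
\]
For each positive integer $r$, telescoping gives
\begin{equation}
\label{EqTelescope}
\sum_{k\geq1}k\frac{(r)_k}{r^k}=r\sum_{k\geq1}\left(\frac{(r)_k}{r^k}-\frac{(r)_{k+1}}{r^{k+1}}\right)=r.
\end{equation}
Let $\sigma$ have rank $r$. Maclaurin's inequality gives $e_k(\sigma)\leq\binom rk(n/r)^k$. If $\sigma$ is balanced, then by (\ref{EqSmoothing}) it maximizes $q_k$ among maps of rank at most $r$. In that case $q_k(\sigma)$ is at least the average of $q_k$ over all maps $[n]\to[r]$, which is $(r)_k/r^k$. Hence (\ref{EqTelescope}) yields
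\begin{equation}
\label{EqSandwich}
\Phi'(\sigma)\leq\rk(\sigma)\ \text{ for all }\sigma,\qquad \rk(\sigma)\leq\Phi(\sigma)\ \text{ for balanced }\sigma.
\end{equation}

Let $h_M$ be a map with nonzero fiber sizes $M,1,\ldots,1$. Order $[n]$ uniformly at random, and let $X$ be the position of the second element of the large fiber. Then $q_k(h_M)=\Pr(X>k)$ and $\Pr(X=t)=(t-1)\binom{n-t}{M-2}/\binom nM$. Since $(t-1)\binom t2=3\binom{t+1}3-2\binom t2$, Vandermonde's convolution gives
\begin{equation}
\label{EqHook}
\Phi(h_M)=\E\binom X2=\frac{3\binom{n+2}{M+2}-2\binom{n+1}{M+1}}{\binom nM}
=\frac{3(n+1)(n+2)}{(M+1)(M+2)}-\frac{2(n+1)}{M+1}\leq\frac{3n^2}{M^2}.
\end{equation}
If $g\equiv_1U(M,1,\ldots,1)$ consists of balanced maps, then $\ip{g,\rk}\leq\ip{g,\Phi}=\Phi(h_M)$. This proves the first assertion. For $n\geq6$, the choice $M=\lceil(6n^2)^{1/3}\rceil$ gives the lower bound on $\Delta_1(n)$. For $n<6$ that bound is negative.

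For the upper bound, note that $f\equiv_1g$ implies $\ip{f-g,\rk}\leq\ip{f,\rk-\Phi'}$ by (\ref{EqSandwich}). It is thus enough to show that each $\sigma$ of rank $n-c$ satisfies
\begin{equation}
\label{EqGoal}
c+\Phi'(\sigma)\geq\tfrac32(6n^2)^{1/3}-O(n^{1/3}).
\end{equation}
Let $M=\max(c+1,\lceil n^{2/3}\rceil)$. Move points one at a time into a largest fiber of $\sigma$, first until all other nonempty fibers are singletons, and then until the large fiber has size $M$. By (\ref{EqSmoothing}) no $e_k$ increases, so $\Phi'(\sigma)\geq\Phi'(h_M)$.

If $X>k$, then one of two disjoint blocks of $\lfloor k/2\rfloor$ positions misses the large fiber. Hence $q_k(h_M)\leq2\exp(-\lfloor k/2\rfloor M/n)$. As $1-(n)_k/n^k\leq k^2/n$, we obtain
\[
\Phi(h_M)-\Phi'(h_M)\leq\frac1n\sum_kk^3q_k(h_M)=O(n^3/M^4)=O(n^{1/3}).
\]
Together with the exact value in (\ref{EqHook}), this gives $\Phi'(\sigma)\geq3n^2/M^2-O(n^{1/3})$. If $M=c+1$, then (\ref{EqGoal}) follows because $M+3n^2/M^2\geq\frac32(6n^2)^{1/3}$ for all $M>0$. Otherwise $\Phi'(\sigma)\geq3n^{2/3}-O(n^{1/3})$, and (\ref{EqGoal}) follows because $3>\frac32\cdot6^{1/3}$.
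\end{proof}

\subsection{Exchanging many fibers}

For larger $L$ we draw $N$ fiber sizes independently from a distribution $\alpha$, and let one further fiber hold the remaining points. We then replace $\alpha$, one fiber at a time, by a distribution $\beta$ with the same moments. The sizes drawn may total more than $n$, so we introduce a cutoff, chosen so that the result still lies exactly in $J^L$.

\begin{thm}
\label{ThmMany}
Let $\alpha,\beta$ be probability distributions on $\{0,\ldots,K\}$ whose moments agree through order $2L$, with common mean $\mu$. Let $N$ be an integer with $1\leq N<n$, and let $R,W>0$ satisfy $R+W+K\leq n$. On $\Omega=\{0,\ldots,K\}^N$, put
\[
P_i=\beta^{\otimes i}\otimes\alpha^{\otimes(N-i)},\qquad\kappa=\max_{0\leq i\leq N}P_i(|\m|>R-K).
\]
Then there is a real function $\Psi$ on $\Omega$, vanishing unless $|\m|<n$, such that the element
\[
x=\sum_{|\m|<n}\Psi(\m)\,U(\m,n-|\m|)
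\]
lies in $J^L$ and the following hold.
\begin{enumerate}
\item[(i)] If $\beta(0)\geq\alpha(0)$, then $\ip{x,\rk}\geq N(\beta(0)-\alpha(0))(1-N\mu/R)$.
\item[(ii)] $\|\Psi\|\leq2+2N\mu/W$.
\item[(iii)] $\|\Psi-(P_0-P_N)\|\leq(2+2N\mu/W)\kappa$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\chi(u)$ be $1$ for $u\leq R$, be $0$ for $u\geq R+W$, and be linear in between. Put $\chi_i(\m)=\chi(|\m|-m_i)$, which does not depend on $m_i$, and define
\[
\Psi=\sum_{i=1}^N\chi_i\,(P_{i-1}-P_i).
\]
Consider the $i$th summand, and fix the coordinates other than $m_i$, with sum $u$. As a function of $m_i$, the summand is a nonnegative multiple of $\alpha-\beta$. The multiplier vanishes unless $n-u>K$. So $\Psi$ vanishes unless $|\m|<n$, and Theorem \ref{ThmExchange} with $s=n-u$ shows that $x\in J^L$.

When $n-u>K$ the last fiber is never empty, so the rank is a constant minus $\delta_0(m_i)$. The $i$th summand therefore contributes $(\beta(0)-\alpha(0))\,\E_{P_i}\chi_i$ to $\ip{x,\rk}$. Markov's inequality gives $\E_{P_i}\chi_i\geq1-N\mu/R$, which proves (i).

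Summation by parts gives
\[
\Psi=\chi_1P_0-\chi_NP_N+\sum_{i=1}^{N-1}(\chi_{i+1}-\chi_i)P_i.
\]
Since $|\chi_{i+1}-\chi_i|\leq(m_i+m_{i+1})/W$, we get (ii). Finally, all the $\chi_i$ equal $1$ where $|\m|\leq R$. Thus $(1-\chi_1)P_0$ and $(1-\chi_N)P_N$ have norm at most $\kappa$, and the remaining terms are supported on $|\m|>R$. By independence,
\[
\E_{P_i}\left[m_j\mathbf 1_{|\m|>R}\right]\leq\mu\,P_i(|\m|-m_j>R-K)\leq\mu\kappa
\]
for all $i$ and $j$. This proves (iii).
\end{proof}

\subsection{Spectral analysis with small Loewy length}

\begin{thm}
\label{ThmProfiles}
There is an absolute constant $C$ such that, for all $n,L$ and all $\sigma,\tau\in T_n$, there are datasets $f\equiv_Lg$ with
\[
\sum_{\omega\in T_n}f(\omega)\|\pi_\omega-\pi_\sigma\|\leq C\left(\frac{L^2}n\right)^{1/7}
\quad\text{and}\quad
\sum_{\omega\in T_n}g(\omega)\|\pi_\omega-\pi_\tau\|\leq C\left(\frac{L^2}n\right)^{1/7}.
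\]
In particular, $\Delta_L(n)\geq n\left(1-O((L^2/n)^{1/7})\right)$.
\end{thm}

\begin{proof}
Let $B=\lfloor(n/(16L^2))^{1/7}\rfloor$. Profiles are at distance at most $2$, so for $B<10$ we may take any $f=g$. Assume $B\geq10$, and put $K=4B^3L^2\leq n/(4B^4)$. Theorem \ref{ThmMatch}, with $D=2L$, gives distributions $\alpha,\beta$ on $\{0,\ldots,K\}$ whose moments agree through order $2L$, with common mean $\mu\leq1$, which lie within $36/B$ of $\pi_\sigma$ and $\pi_\tau$ respectively.

Apply Theorem \ref{ThmMany} with $W=n/B$, $R=n-2W$, and $N=\lfloor n-4W\rfloor$. This is allowed because $K\leq W$. Under each $P_i$, the sum $|\m|$ has mean at most $n-4W\leq R-K-W$ and variance at most $nK$. Chebyshev's inequality gives $\kappa\leq nK/W^2\leq1/(4B^2)$, and so
\[
\|\Psi-(P_0-P_N)\|\leq(2+2B)\kappa\leq1/B.
\]
Let $\bar P_0,\bar P_N$ be the restrictions of $P_0,P_N$ to $\{|\m|<n\}$. The function $E=\Psi-\bar P_0+\bar P_N$ is supported on this set and has norm at most $1/B$. Put
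\[
G=\bar P_0+E^+,\qquad G'=\bar P_N+E^-.
\]
These functions are nonnegative, they lie within $\kappa+1/B\leq2/B$ of $P_0$ and $P_N$ respectively, and $G-G'=\Psi$. Since $x\in J$, they have the same total mass $z$, and $|z-1|\leq2/B$. Thus
\[
f=\frac1z\sum_{|\m|<n}G(\m)U(\m,n-|\m|),\qquad g=\frac1z\sum_{|\m|<n}G'(\m)U(\m,n-|\m|)
\]
are datasets with $f-g=x/z\in J^L$.

Let $\hat\pi_\m$ be the empirical distribution of the $N$ entries of $\m$. Each map occurring in $U(\m,n-|\m|)$ has profile within $2(n-N)/n=O(1/B)$ of $\hat\pi_\m$. Using the variance for each value $t\leq B$ and Markov's inequality for the values $t>B$, we find
\[
\E_{P_0}\|\hat\pi_\m-\alpha\|\leq\frac{B+1}{\sqrt N}+\frac2B=O(1/B),
\]
since $N\geq n/2\geq8B^7$. We also have $\|G/z-P_0\|\leq4/B$ and $\|\alpha-\pi_\sigma\|\leq36/B$. The bound for $f$ follows, and the same argument applies to $g$. For the last assertion, take $\sigma$ to be the identity and $\tau$ to be constant.
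\end{proof}

\subsection{Spectral analysis with large Loewy length}

For integers $K\geq1$ and $k\geq0$, put
\[
b_k(K)=\binom{2K}{K+k}\Big/\binom{2K}K=\prod_{i=1}^k\frac{K+1-i}{K+i}.
\]
This is nonincreasing in $k$ and vanishes for $k>K$. Let $\Ch_d$ be the Chebyshev polynomial with $\Ch_d(\cos\theta)=\cos d\theta$.

\begin{thm}
\label{ThmRate}
\textup{(i)} For all $n$ and $L$, we have $\Delta_L(n)\leq n/(1+4L^2/n)$.

\textup{(ii)} For all sufficiently large $n$, uniformly for $\sqrt n\leq L\leq n/3$,
\[
\Delta_L(n)=n\sqrt{b_{2L}(n)}\;e^{O(L/\sqrt n)}.
\]
In particular, $\Delta_L(n)=n\exp(-(2+o(1))L^2/n)$ if $L/\sqrt n\to\infty$ and $L/n\to0$.

\textup{(iii)} $\Delta_L(n)=0$ if and only if $2L+1\geq n$.
\end{thm}

\begin{proof}
For (i), let $p(t)=1+\Ch_{2L+1}(1+2(1-t)/(n-1))$. Then $0\leq p\leq2$ on $[1,n]$. Since $\Ch_d(1+u)\geq1+d^2u$ for $u\geq0$, we have $p(0)\geq2+8L^2/n$. Every $\sigma$ satisfies
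\[
0\leq\Phi_p(\sigma)-p(0)(n-\rk(\sigma))\leq2n.
\]
Two datasets with the same mean of $\Phi_p$ therefore have mean ranks within $2n/p(0)$ of each other. Theorem \ref{ThmVisible}(ii) now gives (i).

Next, Theorem \ref{ThmApprox}(i) provides a polynomial $p$ of degree at most $2L+1$ with $|p-\delta_0|\leq\sqrt{b_{2L+2}(n)}$ on $\{0,\ldots,n\}$. For this $p$ we have $|\Phi_p-(n-\rk)|\leq n\sqrt{b_{2L+2}(n)}$, and hence
\[
\Delta_L(n)\leq2n\sqrt{b_{2L+2}(n)}.
\]
This gives the upper bound in (ii), and shows that $\Delta_L(n)=0$ if $2L+1\geq n$. If instead $2L+1<n$, then
\[
x=\sum_{t=0}^{2L+1}(-1)^t\binom{2L+1}tU(t,n-t)
\]
lies in $J^L$ by Theorem \ref{ThmExchange}. The maps in its $t$th term have rank $2-\delta_0(t)$, so $\ip{x,\rk}=-1$. By (\ref{EqSigned}), this proves (iii).

It remains to prove the lower bound in (ii). Put
\[
N=\lfloor n^{3/2}/(10L)\rfloor,\qquad K=n-2N,\qquad r=\lceil\sqrt K\rceil.
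\]
For large $n$ we have $N\geq1$, $K\geq0.8n$, and $2L+2r\leq0.7n$. Take $\psi$ from Theorem \ref{ThmApprox}(ii) with $D=2L$. Add the mass $1-\|\psi\|/2$ at $0$ to each of $\psi^-$ and $\psi^+$, obtaining probability distributions $\alpha$ and $\beta$. Then $\beta-\alpha=\psi$, and their common mean is at most $1/2$. Theorem \ref{ThmMany}, with $R=W=N$, gives a real $x\in J^L$ with $\|x\|\leq3$ and $\ip{x,\rk}\geq N\psi(0)/2$. By (\ref{EqSigned}),
\begin{equation}
\label{EqLower}
\Delta_L(n)\geq\frac{N\psi(0)}3\geq\frac N9\sqrt{b_{2L+2r}(K)}.
\end{equation}
Write $h(i,u)=\log\frac{u+i}{u+1-i}$, so that $\log b_k(u)=-\sum_{i\leq k}h(i,u)$. For $1\leq i\leq0.7n$ and $0.8n\leq u\leq n$, we have $h=O(i/n)$ and $\partial h/\partial u=O(i/n^2)$. Since $r=O(L)$, it follows that
\[
\log b_{2L}(n)-\log b_{2L+2r}(K)=O\left(\frac{rL}n+\frac{NL^2}{n^2}\right)=O(L/\sqrt n).
\]
Also $\log(9n/N)=O(L/\sqrt n)$, so (\ref{EqLower}) is the required bound. Finally, $h(i,n)=\frac{2i-1}n(1+O(i/n))$ gives $\log b_{2L}(n)=-\frac{4L^2}n(1+O(L/n))$, which yields the last assertion of (ii).
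\end{proof}

Since $\Delta_L(n)$ is nonincreasing in $L$, Theorems \ref{ThmProfiles} and \ref{ThmRate} locate the threshold.

\begin{cor}
Let $L=L(n)$ and $n\to\infty$. Then $\Delta_L(n)/n\to1$ if and only if $L/\sqrt n\to0$, and $\Delta_L(n)/n\to0$ if and only if $L/\sqrt n\to\infty$.
\end{cor}

We can also measure representations by their dimension.

\begin{cor}
\label{CorDimension}
Fix $0<\varepsilon<1$. Let $d(n)$ be the least positive integer such that any two datasets which agree in all indecomposable representations of dimension at most $d(n)$ have mean ranks within $\varepsilon n$ of each other. Then $d(n)=n^{\Theta(\sqrt n)}$ as $n\to\infty$, with constants depending on $\varepsilon$.
\end{cor}

\begin{proof}
For the upper bound, take $L=\lceil\sqrt{n/\varepsilon}\rceil$. The proof of Theorem \ref{ThmRate}(i) uses only one statistic $\Phi_p$. By Theorem \ref{ThmVisible}(ii), its mean is determined by the indecomposable summands of a representation of dimension at most $(n+1)^{2L+1}$.

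For the lower bound, let $j=\lfloor c\sqrt n\rfloor$ with $c=c(\varepsilon)>0$ small. Theorem \ref{ThmProfiles} gives $\Delta_{4j}(n)>\varepsilon n$ for large $n$. By Theorem \ref{ThmSmall}, $d(n)\geq\binom{n-1}j\geq((n-1)/j)^j=n^{\Omega(\sqrt n)}$.
\end{proof}

\section{Concluding remarks and open questions}
\label{SecConclusion}

For an inverse semigroup the Fourier transform determines every statistic. For $T_n$, the best estimate of the mean rank from the Fourier transform has asymptotically the same worst-case error as the constant guess $n/2$. This remains true if we add all indecomposable representations of Loewy length $o(\sqrt n)$.

For $2\leq L\leq\sqrt n$, our results place $n-\Delta_L(n)$ between constant multiples of $n^{2/3}+L^2$ and $n^{6/7}L^{2/7}$. What is its true order? Does $\Delta_L(n)/n$ converge when $L/\sqrt n$ tends to a positive constant? Our results also concern only the semigroup basis association. Attaching the data to another basis of $\C T_n$, as is done with the groupoid basis in \cite{Malandro}, would change which statistics are lost, and we have not studied that choice.

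\appendix

\section{The radical of the full transformation monoid algebra}
\label{AppRadical}

For $1\leq k\leq n$, let $Q_k$ have as basis the injections $\iota:[k]\to[n]$. A map $\sigma$ sends $\iota$ to $\sigma\iota$ if this is injective, and to $0$ otherwise. Let $I_k$ be the ideal of $\C T_n$ spanned by the maps of rank at most $k$, with $I_0=0$. As a left module, $I_k/I_{k-1}$ is a direct sum of copies of $Q_k$, one for each partition of $[n]$ into $k$ fibers. In turn, $Q_k$ is a direct sum of copies of the modules $Q^\lambda=Q_k\otimes_{\C S_k}S^\lambda$, where $S^\lambda$ is the irreducible $S_k$-module for $\lambda\vdash k$. We have $\dim Q^\lambda=\binom nk\dim S^\lambda$ and $Q^{(1^k)}\cong\Lambda^k\C^n$.

The following result is due to Putcha \cite[Theorem 2.1]{Putcha} and Steinberg; see \cite[Theorems 2.10, 2.11, 3.2 and Corollary 3.3]{Steinberg}.

\begin{thm}
\label{ThmPutcha}
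Let $\lambda\vdash k$ with $1\leq k\leq n$. If $\lambda\neq(1^k)$, then $Q^\lambda$ is simple. The module $\Lambda^k\C^n$ has at most two composition factors, and it has a unique simple quotient, of dimension $\binom{n-1}{k-1}$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{ThmExchange}]
Let $v_1,\ldots,v_n$ be the standard basis of $\C^n$. Identify $\C T_n$ with $(\C^n)^{\otimes n}$ by sending $\sigma$ to $v_{\sigma(1)}\otimes\cdots\otimes v_{\sigma(n)}$. Left multiplication by $\tau\in T_n$ applies $v_i\mapsto v_{\tau(i)}$ in every factor. Right multiplication by a permutation permutes the factors. Put $v=v_1-v_2$, and call a pure tensor an {\em $r$-fold difference} if $r$ of its factors equal $v$ and the others are basis vectors.

We first show that each $3$-fold difference $u=u_1\otimes\cdots\otimes u_n$ lies in $J$. In $Q_k$, the coefficient of $\iota'$ in $u\iota$ is
\[
\prod_{l=1}^ku_{\iota(l)}(\iota'(l))\prod_{i\notin\iota([k])}\ \sum_{j=1}^nu_i(j),
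\]
where $u_i(j)$ is the $j$th coordinate of $u_i$. If one of the three positions carrying $v$ lies outside $\iota([k])$, the second product vanishes. Otherwise $\iota'$ assigns three distinct values to these positions. One of the values is outside $\{1,2\}$, so the first product vanishes. Hence $u$ annihilates every $Q_k$. Every simple module is a composition factor of $\C T_n$, and so of some $Q_k$. Thus $u\in J$.

Next we show that each $(2L+1)$-fold difference lies in $J^L$. Such a difference equals $\tau y_Lw$ for some $\tau\in T_n$ fixing $1$ and $2$ and some $w\in S_n$, where
\[
y_L=v^{\otimes(2L+1)}\otimes v_{2L+2}\otimes\cdots\otimes v_n.
\]
We know that $y_1\in J$. If $2L+3\leq n$, let $u$ have the factor $v$ in positions $1$, $2L+2$, and $2L+3$, and $v_i$ in each other position $i$. The maps $\sigma$ occurring in $u$ all fix $2$. Those with $\sigma(1)=2$ annihilate $v$, and hence $y_L$. Those with $\sigma(1)=1$ fix $v$, and their signed sum sends $y_L$ to $y_{L+1}$. So $y_{L+1}=uy_L$ with $u\in J$, and $y_L\in J^L$ by induction.

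Now pad $\m$ with zeros and write it as $(m_3,\ldots,m_n)$. Choose an $s$-set $F\subseteq[n]$ and a map $\theta:[n]\setminus F\to\{3,\ldots,n\}$ with these fiber sizes. For $X\subseteq F$, let $\sigma_X$ extend $\theta$ by sending $X$ to $1$ and $F\setminus X$ to $2$. The element in the theorem is the average, over all $F$, $\theta$, and $w\in S_n$, of
\[
w\sum_{X\subseteq F}\phi(X)\sigma_X,\qquad\text{where }\phi(X)=\psi(|X|)\Big/\binom s{|X|}.
\]
For $Z\subseteq F$ with $|Z|\leq2L$, the hypothesis on $\psi$ gives
\[
\sum_{X\supseteq Z}\phi(X)=\sum_t\psi(t)\binom t{|Z|}\Big/\binom s{|Z|}=0.
\]
The functions $X\mapsto(-1)^{|I\setminus X|}$, for $I\subseteq F$, form an orthogonal basis of the functions on subsets of $F$. The one indexed by $I$ is a combination of the indicators of $X\supseteq Z$ with $Z\subseteq I$. So only sets with $|I|\geq2L+1$ occur in the expansion of $\phi$. Finally, $\sum_X(-1)^{|I\setminus X|}\sigma_X$ is the pure tensor with factors $v$ on $I$, $v_1+v_2$ on $F\setminus I$, and $v_{\theta(i)}$ at each $i\notin F$. For $|I|\geq2L+1$ this is a combination of $(2L+1)$-fold differences, and so it lies in $J^L$.
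\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmVisible}]
The statistic $e_1$ is constant. For $k\geq2$, the module $Q^{(k)}$ is simple by Theorem \ref{ThmPutcha}. It has the $k$-subsets $A$ of $[n]$ as a basis, and $\sigma$ sends $A$ to $\sigma(A)$ if $\sigma$ is injective on $A$, and to $0$ otherwise. The sum of the coefficients of $x\sum_AA$ is $\ip{x,e_k}$. This proves (i).

For (ii), let $T_n$ act on all subsets of $[n]$ by
\[
\sigma_*A=\{j:|A\cap\sigma^{-1}(j)|\text{ is odd}\}.
\]
This is the natural action on $\mathbb F_2^n$. We have $|\sigma_*A|\equiv|A|\pmod2$ and $|\sigma_*A|\leq|A|$, with equality exactly when $\sigma$ is injective on $A$. Let $Y_k$ be the complex module whose basis consists of the sets of sizes $k,k-2,k-4,\ldots$. For $2\leq k\leq n$, the quotient $Y_k/Y_{k-2}\cong Q^{(k)}$ is simple, so $JY_k\subseteq Y_{k-2}$.

Let $x\in J^L$ and $|A|=k\leq2L+1$. Then $xA$ lies in $Y_0$ or $Y_1$, so it is a combination of sets of a single size. Its coefficients sum to $\sum_\sigma x(\sigma)=0$. Hence $\sum_\sigma x(\sigma)|\sigma_*A|=0$. Counting the $k$-sets which meet each fiber in an odd number of points gives
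\[
\sum_{|A|=k}|\sigma_*A|=\Phi_{p_k}(\sigma),\qquad
p_k(t)=\frac12\binom nk-\frac12\sum_{i=0}^k(-1)^i\binom ti\binom{n-t}{k-i}.
\]
So $\ip{x,\Phi_{p_k}}=0$. The last sum is a polynomial in $t$ with leading term $(-2t)^k/k!$, so $p_k$ has degree exactly $k$. The constants and the $p_k$ with $1\leq k\leq\min(n,2L+1)$ therefore span the polynomials of degree at most $2L+1$, as functions on $\{0,\ldots,n\}$. This proves that $\ip{x,\Phi_p}=0$. It also expresses $\Phi_p$ through matrix entries of the module spanned by the sets of size at most $2L+1$, whose dimension is at most $(n+1)^{2L+1}$.
\end{proof}

\begin{thm}
\label{ThmSmall}
Let $1\leq j\leq(n-1)/2$. Every $\C T_n$-module $V$ of dimension less than $\binom{n-1}j$ has Loewy length at most $4j$.
\end{thm}

\begin{proof}
Filter $V$ by the submodules $I_kV$. The layer $I_kV/I_{k-1}V$ is a sum of homomorphic images of $I_k/I_{k-1}$. It is therefore a quotient of a direct sum of modules $Q^\lambda$ with $\lambda\vdash k$. By Theorem \ref{ThmPutcha} it is annihilated by $J^2$, and if it is nonzero it has a simple quotient of dimension at least $\binom{n-1}{k-1}$. The layer thus vanishes for $j\leq k-1\leq n-1-j$. At most $2j$ layers remain.
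\end{proof}

\section{Polynomials and matching moments}
\label{AppMoments}

\begin{thm}
\label{ThmMatch}
Let $B\geq2$ and $D\geq1$ be integers, and let $\pi,\pi'$ be probability distributions of mean $1$ on the nonnegative integers. There are probability distributions $\alpha,\beta$ on $\{0,\ldots,B^3D^2\}$ whose moments agree through order $D$, with common mean at most $1$, such that $\|\alpha-\pi\|\leq36/B$ and $\|\beta-\pi'\|\leq36/B$.
\end{thm}

\begin{proof}
Interpolate at the $D+2$ nodes $0$, $z_0=B^2$, and $z_j=B^3j^2$ for $1\leq j\leq D$. Let $\ell_j$ be the Lagrange basis polynomial for the node $z_j$. With $i$ ranging over $\{1,\ldots,D\}$, we have
\[
\prod_{i\neq j}\frac{i^2}{|i^2-j^2|}=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\leq2\qquad(1\leq j\leq D).
\]
Since $z_j\geq2z_0$ for $j\geq1$, it follows that for $1\leq t\leq B$ and $j\geq1$,
\[
z_j|\ell_j(t)|=\frac{t(z_0-t)}{z_j-z_0}\prod_{i\neq j}\frac{z_i-t}{|z_i-z_j|}\leq\frac{4tz_0}{z_j}=\frac{4t}{Bj^2}.
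\]
Define a function $\gamma$, supported on $z_0,\ldots,z_D$, by $\gamma(z_j)=\sum_{t=1}^B(\pi(t)-\pi'(t))\ell_j(t)$. Since $\pi$ and $\pi'$ have mean $1$, we get $\sum_{j\geq1}z_j|\gamma(z_j)|\leq16/B$.

Lagrange interpolation of the monomials $t,t^2,\ldots,t^D$, which vanish at $0$, shows that the nonnegative functions
\[
\pi|_{\{1,\ldots,B\}}+\gamma^-\qquad\text{and}\qquad\pi'|_{\{1,\ldots,B\}}+\gamma^+
\]
have the same moments of orders $1,\ldots,D$. At least one of them vanishes at $z_0$, so their common first moment is at most $1+16/B$. Divide both by $1+16/B$. Each then has first moment at most $1$, and hence mass at most $1$. Place the missing mass at $0$ to obtain $\alpha$ and $\beta$.

The distance from $\alpha$ to $\pi$ is at most $16/B$ on $\{1,\ldots,B\}$, and at most $2/B$ above $B$ by Markov's inequality. Both have mass $1$, so they differ by at most $18/B$ at $0$. The same estimates apply to $\beta$ and $\pi'$.
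\end{proof}

\begin{thm}
\label{ThmApprox}
Let $K\geq1$ and $k,D\geq0$ be integers, and let $r=\lceil\sqrt K\rceil$.

\textup{(i)} The minimum of $\sum_{t=0}^K(p(t)-\delta_0(t))^2$ over real polynomials $p$ of degree less than $k$ is $b_k(K)$.

\textup{(ii)} There is a real function $\psi$ on $\{0,\ldots,K\}$ whose moments of orders $0,\ldots,D$ vanish, such that
\[
\sum_t(1+t)|\psi(t)|\leq1\qquad\text{and}\qquad\psi(0)\geq\tfrac13\sqrt{b_{D+2r}(K)}.
\]
\end{thm}

\begin{proof}
Part (i) is a classical computation. For $0\leq i\leq K$, the discrete Chebyshev polynomial $u_i$ is the $i$th forward difference of $i!\binom ti\binom{t-K-1}i$. It has degree $i$. By \cite[Section 2.8]{Szego}, these polynomials are orthogonal on $\{0,\ldots,K\}$, with
\[
\sum_{t=0}^Ku_i(t)^2=\frac{(K+1+i)_{2i+1}}{2i+1}.
\]
The definition gives $u_i(0)=(-1)^i(K)_i$. The projection of $\delta_0$ onto $u_i$ therefore has squared length
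\[
\frac{(2i+1)\,((K)_i)^2}{(K+1+i)_{2i+1}}=b_i(K)\frac{2i+1}{K+i+1}=b_i(K)-b_{i+1}(K).
\]
Summing over $k\leq i\leq K$ proves (i).

For (ii), let $\eta$ be the largest value of $\psi(0)$ allowed by the moment conditions and the norm condition. By the Hahn--Banach theorem, $\eta$ is the distance from $\delta_0$ to the polynomials of degree at most $D$ in the dual norm. So some such polynomial $p$ satisfies $|p(t)-\delta_0(t)|\leq\eta(1+t)$ for $t=0,\ldots,K$. Let
\[
F(t)=\frac{K\,(1-\Ch_r(1-2t/K))}{2r^2t}.
\]
This is a polynomial of degree $r-1$, with $F(0)=1$ and $0\leq F(t)\leq1/t$ for $1\leq t\leq K$. The polynomial $pF^2$ has degree less than $D+2r$, so (i) gives
\[
b_{D+2r}(K)\leq\sum_{t=0}^K\left(p(t)F(t)^2-\delta_0(t)\right)^2\leq\eta^2\left(1+\sum_{t\geq1}\frac{(1+t)^2}{t^4}\right)\leq9\eta^2.\qedhere
\]
\end{proof}

\end{document}
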